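# Closed-Loop Probing in Multi-User Uplink ISAC: Sum Capacity for Channels with a Large Additive Layer and for Gaussian Channels at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies monostatic-uplink integrated sensing and communication (ISAC) with $K$ users. The users receive no feedback, but the base station may choose its probing signal from its past observations. Such adaptation is useless for one user. We show that it can multiply the sum rate of $K$ users by $K$, although the channel is memoryless. The coding scheme computes the next probes over the air while hiding everything else about the next inputs. It meets a single-letter upper bound on the sum rate for finite channels with a sufficiently large modulo-additive layer. It also meets this bound asymptotically at high signal-to-noise ratio (SNR) for single-antenna Gaussian uplinks with nonvanishing gains. If the base station controls the phase of each user's path, the high-SNR power gain is at least $K^2/e$, compared with $K$ in open loop.

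## I. Introduction

The capacity-distortion (C-D) trade-off describes how fast messages can be sent to a receiver that must also estimate the channel state [1]. Li, Andrei, Mönich and Boche [2] give an achievable region for the multiple access channel (MAC) with generalized feedback and causal side information. Lapidoth and Ni [3] solve a feedback-free special case with nearly lossless state recovery.

One application in [2] is monostatic-uplink ISAC, where the base station (BS) designs its probing signal from past echoes while receiving a user equipment (UE). For one UE, the optimal trade-off found there is attained by a probe that ignores the echoes. Multi-user uplinks with a controllable channel have been treated in the same open-loop way. For instance, [4] defines the capacity region with reconfigurable surfaces by time sharing among configurations. Feedback to the users is known to enlarge the MAC region [5], [6], and causal selection of receive ports has been studied for a MAC whose hidden state stays fixed [7]. In the monostatic uplink, however, the users hear nothing and the state is memoryless.

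In this paper, we show that closing the loop at the BS can nevertheless help as soon as there are two UEs. The BS can learn a joint function of the upcoming inputs without learning the inputs, and then match its probe to them. The natural upper bound lets the probe depend arbitrarily on the *current* inputs of all UEs. We prove that a strictly causal BS attains this bound on the sum rate in two settings:

- exactly, for finite channels with a large enough modulo-additive layer, whatever the rest of the channel is;
- up to a gap that vanishes at high SNR, for single-antenna Gaussian channels with nonvanishing gains.

The bound is not tight for every channel, and the general C-D region remains open.

The main tool is an additive randomized encoding, a notion of Halevi et al. [8]. Bitansky et al. [9] proved that statistically private encodings of this kind exist for all functions. We need a version whose length is linear in the number of evaluations, with vanishing leakage per evaluation, and we prove it in full. Its ingredients are private simultaneous messages [10], key agreement from anonymity [11], and privacy amplification with algebraic-geometry codes [12], [13]. The channel code uses linear hashing as in [14], [15] and fixes hash values in advance as in [16]. In this way the randomness of the encoding carries data, so the computation costs no rate.

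*Notations:* Logarithms are binary unless stated otherwise, $[n]=\{1,\dots,n\}$, and $\mathrm j=\sqrt{-1}$. The differential entropy $h(\cdot)$ is $-\infty$ when there is no density. A symbol without its user index denotes the tuple over all UEs, such as $X=(X_1,\dots,X_K)$, and $V^{k-1}=(V_1,\dots,V_{k-1})$.

## II. Channel Model

There are $K\ge2$ UEs with independent uniform messages $M_k\in[2^{nR_k}]$. UE $k$ sends a codeword that depends only on $M_k$. At time $i$ the BS chooses a probe $A_i$ as a function of its past outputs $Y^{i-1}$. The probe stands for everything the BS controls, such as its sensing waveform and the phases of reconfigurable surfaces. The states $S_i$ are i.i.d. with law $P_S$, and the channel $P_{Y|XAS}$ is memoryless. We write $Z=(A,Y)$. For $K=1$ this is the monostatic-uplink model of [2].

From $Y^n$ the BS decodes the messages and forms an estimate $\hat S^n$. The C-D region $\mathcal C(D)$ is the closure of the set of rate tuples achievable with vanishing average error probability and
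$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d(S_i,\hat S_i)\le D .$$
Let $C(D)$ be the largest sum rate in $\mathcal C(D)$. Let $C_{\rm ol}(D)$ be its open-loop counterpart, for which the probe sequence is fixed in advance. Define
$$c(x,a)=\min_{\hat s(\cdot)}\mathbb E[d(S,\hat s(Y))\mid X=x,A=a],\qquad D_{\min}=\min_{x,a}c(x,a).$$

Two classes of channels are considered.

*Finite channels.* All alphabets are finite, and $D\ge D_{\min}$.

*Gaussian channels.* The output is
$$Y=\sqrt\rho\,g(A)^{\mathsf T}X+g_0(A)S+N,\qquad g=(g_1,\dots,g_K),\tag{1}$$
where $S,N\sim\mathcal{CN}(0,1)$ are independent and the distortion is squared error. The probe set is a compact metric space, $g_0,\dots,g_K$ are continuous, and $g_1,\dots,g_K$ vanish nowhere. Each UE satisfies $\limsup\frac1n\sum_i\mathbb E|X_{k,i}|^2\le1$. With $\nu(a)=1+|g_0(a)|^2$ we have $c(x,a)=1/\nu(a)$. We assume $D>D_{\min}$.

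## III. Main Results

Let $\mathcal P_D$ be the set of laws
$$P_Q\Big(\prod_{k=1}^KP_{X_k|Q}\Big)P_{A|XQ}\,P_S\,P_{Y|XAS}\tag{2}$$
with finite $Q$ and $\mathbb E\,c(X,A)\le D$. In the Gaussian case we also require $\mathbb E|X_k|^2\le1$. Such a law is *open-loop* if $A$ is a function of $Q$. Put
$$\bar C(D)=\sup_{\mathcal P_D}I(X;Y|A,Q).$$

**Proposition 1.** *$C_{\rm ol}(D)$ is the supremum of $I(X;Y|A,Q)$ over the open-loop laws in $\mathcal P_D$, and $C(D)\le\bar C(D)$. For finite channels, $C(D)\le K\,C_{\rm ol}(D)$.*

For the inner bound, fix a prime $p$ and consider a law in $\mathcal P_D$ that arises from finite-valued variables distributed as
$$P_Q\Big(\prod_{k=1}^KP_{T_kV_kX_k|Q}\Big)P_{A|TQ},\qquad T_k\in\mathcal T_k,\quad V_k\in\mathbb F_p^L .\tag{3}$$
Here $T_k$ is the part of the input that the probe depends on, and $V_k$ is the part used for computation. Let $\tau$ be the total probability of those values of $Q$ given which $A$ is not constant. With $\bar V=\sum_kV_k$, define
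$$\Lambda=\min_{k<K}H(V_k|V^{k-1},\bar V,Z,Q)-H(\bar V|Z,Q).\tag{4}$$
Thus $\Lambda$ measures how much better the BS knows the sum than its terms.

**Theorem 1.** *There is a constant $\kappa\in(0,\infty)$, depending only on $p$, the sets $\mathcal T_1,\dots,\mathcal T_K$ and the size of the alphabet of $A$ in (3), with the following property. If $\Lambda>\tau\kappa$, then $\mathcal C(D)$ contains a tuple with*
$$\sum_kR_k=I(X;Y|A,Q),\qquad R_k\le H(X_k|Q)\ \text{ for all }k.$$

The proof is given in Section V. Since $\kappa$ depends neither on $L$ nor on the channel law, the condition holds for whole classes of channels.

A finite channel has an *additive layer* if $X_k=(T_k,V_k)\in\mathcal T_k\times\mathbb F_p^L$ and
$$Y=(Y_0,\ V_1+\dots+V_K+N),\qquad (Y_0,N)\sim P_{Y_0N|TAS}.\tag{5}$$
The kernel $P_{Y_0N|TAS}$ is arbitrary. Let $H_N$ be the maximum of $H(N)$ over all laws of $(T,A)$, and put $C_0=L\log p-H_N$. Let $\kappa$ be the constant of Theorem 1 for the alphabets of this channel.

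**Theorem 2.** *Consider a channel of the form (5).*

*(a) If $C_0>\kappa$, then*
$$C(D)=\bar C(D)=\max_{\mathcal P_D}\big[I(T;Y_0|A,Q)+L\log p-H(N|T,A,Y_0)\big].$$
*Moreover, a tuple whose rates are all at least $r_0=\kappa+H_N+\max_k\log|\mathcal T_k|$ lies in $\mathcal C(D)$ if and only if its sum is at most $\bar C(D)$.*

*(b) If $C_0>0$, then*
$$C(D)-C_{\rm ol}(D)\ge\min\{1,C_0/\kappa\}\,\big(\bar C(D)-C_{\rm ol}(D)\big).$$
*Hence closing the loop increases the sum rate if and only if $\bar C(D)>C_{\rm ol}(D)$.*

The Gaussian channel needs no separate layer, because the digits of the inputs provide one.

**Theorem 3.** *For the channel (1), with $K$ and $D>D_{\min}$ fixed and $\rho\to\infty$, both $C(D)$ and $\bar C(D)$ equal $\log\rho+\Gamma(D)+o(1)$, where*
$$\Gamma(D)=\sup_{\mathcal P_D}\Big[h\big(g(A)^{\mathsf T}X\,\big|\,A,Q\big)-\mathbb E\log\big(\pi e\,\nu(A)\big)\Big].$$

Proposition 1 and Theorems 2 and 3 are proved in Section VI.

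*Remark 1.* Our value of $\kappa$ is very large, and we give no rate of convergence in Theorem 3. The results identify fundamental limits and do not predict the size of the gain at practical SNR.

## IV. Examples and Applications

### A. A Binary Channel with Gain $K$

Let $X_k=(T_k,V_k)\in\mathbb F_2^2$ and $A\in\mathbb F_2$. Let $S$ be a fair bit under Hamming distortion, and let
$$Y=\Big(T_1,\dots,T_K,\ \ \sum_kV_k,\ \ S\cdot\mathbb 1\Big\{A=\sum_kT_k\Big\}\Big).$$
The target is visible only if the probe matches the parity of the inputs.

An open-loop law with $D=0$ makes $\sum_kT_k$ constant given $Q$. By independence, each $T_k$ is then constant given $Q$, so $C_{\rm ol}(0)=1$.

In closed loop, let the $T_{k,i}$ be message bits and send $V_{k,i}=T_{k,i+1}$. The BS learns the next parity one step early and uses it as its next probe. Hence $C(0)=K$, and the factor $K$ in Proposition 1 is sharp.

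Now delete the inputs $V_k$. Then $\bar C(0)=K-1$. However, the messages stay independent given $Y^{i-1}$, so the converse with $Q=(i,Y^{i-1})$ gives $C(0)=C_{\rm ol}(0)=0$. The condition in Theorem 1 therefore cannot simply be dropped.

### B. Uplink with Reconfigurable Surfaces

Suppose each UE reaches the BS through its own surface, as in the distributed deployment of [4] without direct links. The probe is $A=(\theta_1,\dots,\theta_K,b)$ with $0\le b\le b_{\max}$, and
$$Y=\sqrt\rho\sum_ke^{\mathrm j\theta_k}X_k+bS+N .$$
In open loop the phases are irrelevant.

**Corollary 1.** *Let $D_{\min}<D\le1$. As $\rho\to\infty$,*
$$C_{\rm ol}(D)=\log(\rho D)+\log K+o(1),\qquad C(D)=\log(\rho D)+\gamma_K+o(1),$$
*where $\log(K^2/e)\le\gamma_K\le\log(K^2/e)+O(K^{-1/4})$.*

At high SNR, independent UEs without feedback thus come within a factor $e$ of the coherent power gain $K^2$.

*Proof.* Gaussian inputs are optimal among open-loop laws. Hence
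$$C_{\rm ol}(D)=\sup\mathbb E\log(1+\Pi\Delta)\tag{6}$$
over random pairs $(\Pi,\Delta)\in[0,\infty)\times[D_{\min},1]$ with $\mathbb E\Pi\le K\rho$ and $\mathbb E\Delta\le D$. Constant pairs give $\log(1+K\rho D)$. The bound $1+\Pi\Delta\le\Delta(\Pi+1/D_{\min})$ and Jensen's inequality give a matching upper bound up to $o(1)$.

Let $\Xi=\sum_ke^{\mathrm j\theta_k}X_k$ and $\gamma_K=\sup h(\Xi|\theta,Q)-\log\pi e$. We have $-\mathbb E\log\nu(A)\le\log D$, with equality for a suitable constant $b$. Thus $\Gamma(D)=\gamma_K+\log D$, and by Theorem 3 it remains to bound $\gamma_K$.

For the lower bound, let the $X_k$ be independent and uniform on the unit circle. Draw $\Xi'$ independently and uniformly from the disk of radius $K$. Write it measurably as a sum of $K$ unit complex numbers $u_k(\Xi')$, and set $e^{\mathrm j\theta_k}=u_k(\Xi')/X_k$. Then $\Xi=\Xi'$, and $\theta$ is uniform given $\Xi'$. Hence $h(\Xi|\theta)=\log\pi K^2$.

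For the upper bound, let $\mu=\mathbb E[\sum_k|X_k|\mid Q]$. Then $\mathbb E\mu\le K$, and conditional independence gives $\mathbb E(|\Xi|-\mu)_+\le\sqrt K$. For $s>0$, the function $\exp(-(|z|-\mu)_+/s)$ has integral at most $\pi(\mu+2s)^2$ over $\mathbb C$. Bounding entropy by cross-entropy yields
$$h(\Xi|Q)\le\log\pi(K+2s)^2+\frac{\sqrt K}{s}\log e .$$
Taking $s=K^{3/4}$ completes the proof. ∎

A strict gain does not require high SNR.

**Proposition 2.** *In this example, $C(D)>C_{\rm ol}(D)$ for all $K\ge2$, $\rho>0$ and $D_{\min}<D\le1$.*

*Proof.* The laws in (6) form a weakly compact set on which the objective is uniformly integrable. The supremum is therefore attained, and by Carathéodory's theorem it is attained by finite time sharing. It suffices to improve one component with $\Pi>0$ at unchanged powers and unchanged $b$. In this component, absorb $\sqrt\rho$ into the inputs, give each UE the power $P=\Pi/K$, and put $v=KP+\nu$. We code over pairs of slots and use nats.

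In the first slot the inputs $X_k$ are i.i.d. $\mathcal{CN}(0,P)$, all phases are zero, and the output is $Y$. For $\omega>0$, put
$$\phi_1=e^{\mathrm j\omega\operatorname{Re}X_1},\qquad\phi_2=e^{-\mathrm j\omega\operatorname{Re}X_2}.$$
In the second slot, UE $k\in\{1,2\}$ sends $\epsilon\phi_k$ plus a fresh $\mathcal{CN}(0,P-\epsilon^2)$ symbol. The other UEs send fresh $\mathcal{CN}(0,P)$ symbols. The BS sets $\theta_2=\arg\mathbb E[\phi_1\bar\phi_2|Y]$ and keeps the other phases at zero.

The second output is $Y'=\epsilon\Phi+G$, where $\Phi=\phi_1+e^{\mathrm j\theta_2}\phi_2$ and $G\sim\mathcal{CN}(0,v-2\epsilon^2)$ is independent of $(\Phi,Y)$. The low-SNR expansion of mutual information [17] and Fatou's lemma give, as $\epsilon\to0$,
$$h(Y'|Y)\ge\ln(\pi ev)+\frac{\epsilon^2}{v}\big(\mathbb E\operatorname{Var}(\Phi|Y)-2\big)-o(\epsilon^2).$$

Given $Y$, the vector $X$ is Gaussian with covariance $PI-(P^2/v)\mathbf 1\mathbf 1^{\mathsf T}$. With $s=(P-P^2/v)/2$ and $s'=(P-2P^2/v)/2$, it follows that
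$$|\mathbb E[\phi_k|Y]|=e^{-\omega^2s/2},\qquad|\mathbb E[\phi_1\bar\phi_2|Y]|=e^{-\omega^2s'}.$$
Since $s'<s$, a large enough $\omega$ gives
$$\operatorname{Var}(\Phi|Y)\ge2+2e^{-\omega^2s'}-4e^{-\omega^2s}>2 .$$
With the probing rule fixed, the pair of slots is one use of a memoryless MAC with independent inputs. For small $\epsilon$, its sum rate $h(Y)+h(Y'|Y)-2\ln(\pi e\nu)$ exceeds the open-loop value $2\ln(v/\nu)$. ∎

## V. Proof of Achievability

The following lemma shows that a sum of local encodings can reveal the probes and almost nothing else.

**Lemma 1.** *Fix a prime $p$ and finite sets $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_K$ and $\mathcal A$. There is a finite $\kappa>0$ with the following property. Let $\mathbf T$ be a sequence of $n$ independent random elements of $\mathcal T$, and let $\mathbf A$ be obtained by applying a given map $f_i:\mathcal T\to\mathcal A$ to its $i$th element. For large $n$ there are an integer $m\le\kappa n/\log p$ and encodings $E_k=e_k(\mathbf T_k,\Omega_k)\in\mathbb F_p^m$ whose sum $U=\sum_kE_k$ satisfies:*

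1. *$\mathbf A$ can be recovered from $U$ with error probability $o(1)$;*
2. *$I(U;\mathbf T|\mathbf A)=o(n)$;*
3. *$H(U)=m\log p-o(n)$.*

*Here $\Omega_1,\dots,\Omega_K,\mathbf T$ are independent, and each $\Omega_k$ takes $2^{O(n)}$ values.*

*Proof.* Let $\mathcal T'=\mathcal T_2\times\dots\times\mathcal T_K$. Let $\mathbb F$ be a field with $\ell^2$ elements, where $\ell\ge12$ is a large enough power of $p$. Embed $\mathcal A$ in $\mathbb F$. Choose injections $\iota_k$ of the sets $\mathcal T_k$, $k\ge2$, into independent $\mathbb F_p$-subspaces of $\mathbb F$, so that $\iota(t')=\sum_{k\ge2}\iota_k(t_k)$ is injective on $\mathcal T'$.

In a *call*, UE 1 holds $\alpha,\gamma\in\mathbb F$, another UE holds $\beta\in\mathbb F$, and the BS is to learn the result $\alpha\beta+\gamma$.

*Step 1: Reduction to calls.* Consider one evaluation $f(t_1,t')$. UE 1 orders the elements $s\in\mathcal T'$ uniformly at random. For each $s$ it draws independent uniform $\lambda_s\in\mathbb F\setminus\{0\}$ and $\lambda_s'\in\mathbb F$. Consider the list, in this order, of the pairs
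$$\Big(\lambda_s\big(\iota(t')-\iota(s)\big),\ \ f(t_1,s)+\lambda_s'\big(\iota(t')-\iota(s)\big)\Big).$$
One pair, at a uniform position, equals $(0,f(t_1,t'))$. The others are independent and uniform on $(\mathbb F\setminus\{0\})\times\mathbb F$.

Each coordinate in the list has the form $\alpha\iota(t')+\gamma$, with $\alpha,\gamma$ known to UE 1. UE 1 splits $\gamma=\gamma_2+\dots+\gamma_K$ uniformly at random. The calls $\alpha\iota_k(t_k)+\gamma_k$ then give a uniform additive splitting of that coordinate. So one evaluation takes $2|\mathcal T'|$ calls with each UE $k\ge2$. Their results determine $f(t_1,t')$, and their joint law depends only on this value.

*Step 2: A call that is private with probability at least $19/20$.* Fix an integer $u$ with $2^u\ge40|\mathbb F|^2$. Fix a map from words $w\in\{0,1\}^u$ to pairs $(r,r')\in\mathbb F^2$ that takes every value equally often once fewer than $|\mathbb F|^2$ *exceptional* words are removed.

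UE 1 draws $x$ and the other UE draws $y$, independently and uniformly from $[40u]^u$. A *cell* is a $u$-tuple of two-element subsets of $[40u]$. It *contains* $x$ if $x_j$ lies in its $j$th subset for every $j$. Each UE fills a table with one entry of $\mathbb F^3$ per cell:

- In a cell containing $x$, UE 1 sets $w_j=1$ exactly when $x_j$ is the smaller element of the $j$th subset. It maps $w$ to $(r,r')$ and writes $(\alpha+r,\,0,\,\gamma-\alpha r')$.
- In a cell containing $y$, the other UE sets $w_j=1$ exactly when $y_j$ is the larger element. It maps $w$ to $(r,r')$ and writes $(0,\,\beta+r',\,-r(\beta+r'))$.
- In all remaining cells, each UE writes independent uniform entries.

For each $j$, the UEs also append the unit vectors of $\mathbb F_p^{40u}$ indexed by $x_j$ and $y_j$, respectively.

The BS sees the sum of the two encodings. The appended vectors show whether $x_j=y_j$ for some $j$, in which case it declares an erasure. Otherwise they identify the unique cell containing both $x$ and $y$. There both UEs have used the word $w_j=\mathbb 1\{x_j<y_j\}$, so the summed entry is
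$$(z_1,z_2,z_3)=\big(\alpha+r,\ \beta+r',\ \gamma-\alpha r'-r(\beta+r')\big).$$
The BS outputs $z_1z_2+z_3=\alpha\beta+\gamma$.

The call is *bad* if it is erased or if $w$ is exceptional. This event depends only on $(x,y)$ and has probability at most $1/40+1/40=1/20$. Given that the call is not bad, the common cell and $(r,r')$ are independent and uniform. All other summed entries are independent and uniform, because each has a fresh uniform summand. The conditional law of the entire sum thus depends only on $\alpha\beta+\gamma$.

*Step 3: Amplification at constant rate.* By Garcia and Stichtenoth [18], for every $J=\ell^i$ with $i\ge1$ there is a smooth projective curve over $\mathbb F$ with genus at most $J$ and at least $(\ell-1)J$ rational points. Choose distinct rational points
$$\mathfrak p_\infty,\qquad\mathfrak p_1,\dots,\mathfrak p_J,\qquad\mathfrak q_1,\dots,\mathfrak q_{9J+1}.$$
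Let $\mathcal L_1$ and $\mathcal L_2$ be the spaces of functions with no poles outside $\mathfrak p_\infty$ and with pole order at most $4J$ and $8J$, respectively. By the Riemann–Roch theorem, a function in $\mathcal L_1$ can take arbitrary values at any $2J$ of the other points. A nonzero function in $\mathcal L_2$ has at most $8J$ zeros.

Consider $J$ calls with inputs $(\alpha_i,\gamma_i;\beta_i)$. UE 1 draws $\varphi\in\mathcal L_1$ and $\chi\in\mathcal L_2$, and the other UE draws $\psi\in\mathcal L_1$. The draws are independent and uniform subject to
$$\varphi(\mathfrak p_i)=\alpha_i,\qquad\chi(\mathfrak p_i)=\gamma_i,\qquad\psi(\mathfrak p_i)=\beta_i\qquad(i\in[J]).$$
They run Step 2 independently at each $\mathfrak q_j$ to evaluate $\zeta=\varphi\psi+\chi$.

By Hoeffding's inequality, the set $\mathcal B$ of bad points has more than $J$ elements with probability at most $e^{-J/20}$. Condition on a set $\mathcal B$ with $|\mathcal B|\le J$. The BS then has at least $8J+1$ values of $\zeta\in\mathcal L_2$. It recovers $\zeta$, and hence all results $\zeta(\mathfrak p_i)$.

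For privacy, note that $\zeta$ is independent of $(\varphi,\psi)$ and is uniform among the functions in $\mathcal L_2$ with these results. The restrictions of $\varphi$ and $\psi$ to $\mathcal B$ are independent and uniform. The sums at the good points can be simulated from $\zeta$. Those at the bad points can be simulated from $\zeta$ and the two restrictions, since $\chi=\zeta-\varphi\psi$. The conditional law of everything the BS sees therefore depends only on the $J$ results.

*Step 4: Assembly and compression.* Choose $J$ with $\sqrt n\le J<\ell\sqrt n$. Divide the $n$ evaluations into $O(\sqrt n)$ groups of size $\lfloor J/(2|\mathcal T'|)\rfloor$, the last possibly smaller. Serve each group by one run of Step 3 for each $k\ge2$, padding with zero calls. UEs not involved in a call contribute zeros. The concatenated sum $U^\circ$ is a vector over $\mathbb F_p$ of at most $\kappa_0n$ bits, where $\kappa_0$ depends only on $p$ and the alphabets.

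Let $\mathcal E$ be the event that every run has at most $J$ bad points. It has probability $1-o(1)$ and is independent of $\mathbf T$ and of the randomness in Step 1. Given $\mathcal E$, the vector $U^\circ$ determines $\mathbf A$, and $U^\circ-\mathbf A-\mathbf T$ is a Markov chain. Consequently
$$I(U^\circ;\mathbf T|\mathbf A)\le\Pr(\mathcal E^c)\,n\log|\mathcal T|=o(n).$$

The parts of $U^\circ$ belonging to different groups are independent. Each takes $2^{O(\sqrt n)}$ values, so its self-information has variance $O(n)$. The self-information of $U^\circ$ thus has variance $O(n^{3/2})$. By Chebyshev's inequality, $U^\circ$ lies with probability $1-o(1)$ in a set of at most $2^{H(U^\circ)+n^{4/5}}$ elements.

Put $m=\lceil(H(U^\circ)+2n^{4/5})/\log p\rceil$. A random linear map into $\mathbb F_p^m$ identifies two distinct vectors with probability $p^{-m}$. Hence for some linear map, $U^\circ$ can be recovered from its image $U$ with error probability $o(1)$. Each UE applies this map to its encoding. Properties 1 and 2 are inherited from $U^\circ$, property 3 follows from Fano's inequality, and $\kappa=\kappa_0+1$ suffices. ∎

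We now prove Theorem 1, starting with two reductions.

First, we may assume that $P_Q$ is rational. The condition $\Lambda>\tau\kappa$ survives small changes of $P_Q$. A vanishing excess in distortion or power is removed by a diagonal argument, since both constraints are asymptotic.

Second, we may assume that $A=f_Q(T)$. Indeed, $P_{A|T,Q=q}$ is a mixture of maps $\mathcal T\to\mathcal A$, and the random map can be appended to $T_1$. We take $\kappa$ from Lemma 1 for this enlarged alphabet.

If $\tau=0$, the claim is the usual MAC coding theorem, so let $\tau>0$. Write
$$R^*=I(X;Y|A,Q),\qquad\eta=H(\bar V|Z,Q),$$
and fix $0<\epsilon<\Lambda-\tau\kappa$. A *frame* consists of $B$ blocks of length $n$. Each block uses one fixed sequence $q^n$ of type $P_Q$. Bold symbols denote sequences, and $o(\cdot)$ refers to $n\to\infty$ with $B$ fixed.

### A. Codebook Generation

We first define a *reference experiment*, in which the blocks $b\in[B]$ are independent.

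- UE $k$ draws $(\mathbf T_{k,b},\mathbf V_{k,b},\mathbf X_{k,b})$ from $\prod_iP_{T_kV_kX_k|Q=q_i}$.
- It applies Lemma 1 to the $\tau n$ positions at which the probe is not constant. This gives $E_{k,b}\in\mathbb F_p^m$ with $m\log p\le\tau\kappa n$. Let $U_b=\sum_kE_{k,b}$.
- A genie applies the probes $\mathbf A_b$ given by the maps $f_{q_i}$. The channel returns $\mathbf Y_b$, and $\mathbf Z_b=(\mathbf A_b,\mathbf Y_b)$.

Let $W_{k,b}=(\mathbf T_{k,b},\mathbf V_{k,b},\mathbf X_{k,b},\Omega_{k,b})$ collect the randomness of UE $k$ in block $b$.

Put $m'=\lceil n(\eta+\epsilon)/\log p\rceil$ and $\sigma=(m+m')\log p$. By (4), the ratio $\sigma/n$ stays below each $H(V_k|V^{k-1},\bar V,Z,Q)$, $k<K$, by a positive margin for large $n$. Hence there is a matrix $\mathsf G$ over $\mathbb F_p$, with upper part $\mathsf G'$ of $m'$ rows and lower part $\mathsf G''$ of $m$ rows, that has two properties. First, $\bar{\mathbf V}_b$ can be recovered from $(\mathsf G'\bar{\mathbf V}_b,\mathbf Z_b)$ with error probability $o(1)$. Second,
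$$H(\mathsf G\mathbf V_{k,b}\mid\mathbf V_b^{k-1},\bar{\mathbf V}_b,\mathbf Z_b)=\sigma-o(n)\qquad(k<K).\tag{7}$$
Indeed, a uniformly random matrix has both properties on average, by the linear Slepian–Wolf theorem [19] and the leftover hash lemma [20]. The error probability and the entropy deficits are nonnegative, so one matrix has them all.

With $\mathbf V_{k,0}=0$ and $E_{k,B+1}=0$, define
$$F_{k,b}=\mathsf G\mathbf V_{k,b}+\begin{pmatrix}0\\E_{k,b+1}\end{pmatrix},\qquad b=0,\dots,B.\tag{8}$$
Let $F$ be the collection of all $F_{k,b}$, and let $\mathbf X_k$ be the input of UE $k$ over the frame. The variables $F_{k,0},\dots,F_{k,B}$ depend only on the randomness of UE $k$. Therefore $\mathbf X_1,\dots,\mathbf X_K$ are *independent given $F$*.

The actual code spans many frames and uses $F$ as a time-sharing variable. For each frame, draw $F$ from its law and fix it as part of the code. For each message of UE $k$ and each frame, draw the input independently from $P_{\mathbf X_k|F}$.

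### B. Encoding

Each UE sends the codeword of its message. In each frame the BS knows
$$\sum_kF_{k,b}=\begin{pmatrix}\mathsf G'\bar{\mathbf V}_b\\ \mathsf G''\bar{\mathbf V}_b+U_{b+1}\end{pmatrix}.$$
For $b=0$ this gives $U_1$, and hence the probes of block 1. After block $b$, the BS estimates $\bar{\mathbf V}_b$ from the upper part and its observations. It then obtains $U_{b+1}$ from the lower part and decodes the probes of block $b+1$.

This rule is strictly causal. Let $\tilde{\mathbf Z}$ denote the probes and outputs that it produces over a frame.

### C. Decoding

With this rule fixed, a frame is one use of a memoryless MAC from $\mathbf X_1,\dots,\mathbf X_K$ to $\tilde{\mathbf Z}$, with $F$ known to all terminals. After the last frame, the BS decodes the messages jointly. By the MAC coding theorem with coded time sharing [19], it can approach a rate tuple with
$$\sum_kR_k=\frac{I(\mathbf X;\tilde{\mathbf Z}|F)}{Bn},\qquad R_k\le\frac{H(\mathbf X_k)}{Bn}=H(X_k|Q).\tag{9}$$
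It then estimates each state from the decoded inputs, the probe and the output, using the estimator that attains $c(x,a)$.

### D. Analysis

We first bound the information in the reference experiment. Let $W_b=(W_{k,b})_k$ and $O_b=(U_b,\mathbf Z_b,\bar{\mathbf V}_b)$. Let $W$, $O$ and $\mathbf Z$ collect all blocks. Given $\mathbf T_b$, the sum $U_b$ is independent of $(\mathbf V_b,\mathbf Y_b)$. Property 2 of Lemma 1 therefore gives
$$I(U_b;\mathbf V_b,\mathbf Y_b|\mathbf A_b)=o(n).\tag{10}$$

The BS can recover $O$ from $(\mathbf Z,F)$ with error probability $o(1)$, and $F$ is a function of $W$. Fano's inequality yields
$$I(W;\mathbf Z|F)=I(W;\mathbf Z,F)-H(F)\ge I(W;O)+H(F|O)-H(F)-o(n).\tag{11}$$
We bound the three terms in turn.

The blocks are independent, so $I(W;O)=\sum_bI(W_b;O_b)$. Since $U_b$ is a function of $W_b$,
$$\begin{aligned}I(W_b;O_b)&\ge H(U_b)+I(W_b;\mathbf Y_b,\bar{\mathbf V}_b|\mathbf A_b)-I(U_b;\mathbf Y_b,\bar{\mathbf V}_b|\mathbf A_b)\\&\ge m\log p+n(R^*+\eta)-o(n)\\&\ge\sigma+n(R^*-\epsilon)-o(n).\end{aligned}\tag{12}$$
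The second line uses property 3 of Lemma 1, the independence of the letters, and (10).

For $H(F|O)$, keep only the $F_{k,b}$ with $k<K$ and $b\ge1$. Apply the chain rule with $b$ decreasing and, for each $b$, with $k$ increasing. In the term for $(k,b)$, condition further on $W_{b+1},\dots,W_B$ and $\mathbf V_b^{k-1}$. These determine $E_{k,b+1}$ and all earlier variables of the chain. By independence of the blocks, (7) and (10),
$$H(F|O)\ge\sum_{b=1}^B\sum_{k<K}H(\mathsf G\mathbf V_{k,b}\mid\mathbf V_b^{k-1},O_b)\ge B(K-1)\sigma-o(n).\tag{13}$$

Finally, $H(F)\le(B+1)K\sigma$. Substituting into (11), the terms proportional to $B\sigma$ cancel, which leaves
$$I(W;\mathbf Z|F)\ge Bn(R^*-\epsilon)-K\sigma-o(n).\tag{14}$$

Now couple the actual frame with the reference experiment by using the same outputs as long as the probes agree. Then $\Pr(\tilde{\mathbf Z}\ne\mathbf Z)=o(1)$. Since $W$ takes $2^{O(n)}$ values,
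$$H(W|\tilde{\mathbf Z},F)\le H(W|\mathbf Z,F)+1+\Pr(\tilde{\mathbf Z}\ne\mathbf Z)\cdot O(n).$$
Thus (14) also holds for $\tilde{\mathbf Z}$. In the actual frame, $\tilde{\mathbf Z}$ depends on $W$ only through $(\mathbf X,F)$, so $I(W;\tilde{\mathbf Z}|F)=I(\mathbf X;\tilde{\mathbf Z}|F)$. As $\sigma=O(n)$, the sum rate in (9) is at least $R^*-\epsilon-O(1/B)-o(1)$.

By the same coupling, the expected average of $c$ over a frame is at most $D+o(1)$. The input powers are those of (3). Count atypicality of the transmitted sequence of pairs $(F,\mathbf X)$ as an error. A code with small error probability then also meets these averages up to a vanishing excess. Decoding errors add vanishing distortion; in the Gaussian case this follows from the Cauchy–Schwarz inequality, since inputs and probes take finitely many values.

Letting $n\to\infty$, then $B\to\infty$, and then $\epsilon\to0$ proves Theorem 1. ∎

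## VI. Proof of Converse and Optimality

### A. Proof of Proposition 1

Let $X^{(i)}$ be the input tuple at time $i$. Its components are independent. Since $A_i$ is a function of $Y^{i-1}$, Fano's inequality gives
$$n\sum_kR_k\le\sum_iI(M;Y_i|Y^{i-1},A_i)+o(n)\le\sum_iI(X^{(i)};Y_i|A_i)+o(n).$$
The state $S_i$ is independent of $(M,Y^{i-1})$. Given $(M,Y^i)$, it is also independent of the later outputs. Hence $S_i-(X^{(i)},A_i,Y_i)-Y^n$ is a Markov chain, and $\mathbb E\,d(S_i,\hat S_i)\ge\mathbb E\,c(X^{(i)},A_i)$.

Taking $Q$ to be the time index gives a law (2) that meets the constraints up to $o(1)$. This law is open-loop if the code is. Both suprema are right-continuous in the constraints. For finite channels this follows from Carathéodory's theorem and compactness, which also show that they are attained. For Gaussian channels it follows from concavity and $D>D_{\min}$. Open-loop laws are achieved by ordinary MAC coding followed by estimation, as in [1].

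Finally, conditioning on the other messages gives $R_k\le I(X_k;Y|Q')+o(1)$, where $Q'=(Q,A,(X_j)_{j\ne k})$. With $Q'$ as time-sharing variable, the law is open-loop and has the same distortion. Hence $R_k\le C_{\rm ol}(D)$ for each $k$. ∎

### B. Proof of Theorem 2

For the channel (5), the function $c$ depends only on $(t,a)$, and
$$I(X;Y|A,Q)=I(T;Y_0|A,Q)+H(\bar V+N|Y_0,A,Q)-H(N|T,A,Y_0).$$
For a given law of $(Q,T,A)$, the middle term attains its maximum $L\log p$ when the $V_k$ are uniform and independent of everything else. This proves the formula for $\bar C(D)$.

With such $V_k$ we have $H(V_k|V^{k-1},\bar V,Z,Q)=L\log p$ for $k<K$, and $H(\bar V|Z,Q)\le H_N$. Thus $\Lambda\ge C_0$. If $C_0>\kappa$, Theorem 1 applies to an optimal law and gives $C(D)=\bar C(D)$.

For (b), use an optimal law with any probability below $\min\{1,C_0/\kappa\}$ and an optimal open-loop law otherwise. Take uniform $V_k$ in both, apply Theorem 1, and pass to the limit.

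It remains to prove the second claim of (a). Fix $k$ and modify an optimal law by independent time sharing. With probability $\lambda$ all $V_j$ are uniform. Otherwise $V_k$ is uniform and the others are zero. The sum $\bar V$ stays uniform, so the sum rate is unchanged, and $\Lambda\ge\lambda L\log p-H_N$. Letting $\lambda$ decrease to $(\kappa+H_N)/(L\log p)<1$, Theorem 1 gives a tuple $R^{(k)}\in\mathcal C(D)$ with sum $\bar C(D)$ and $R_j^{(k)}\le r_0$ for $j\ne k$.

Now let $R$ have sum $\bar C(D)$ and all rates at least $r_0$. For any $w\in\mathbb R^K$ with largest entry $w_k$,
$$w\cdot R^{(k)}-w\cdot R=\sum_{j\ne k}(w_k-w_j)\big(R_j-R_j^{(k)}\big)\ge0 .$$
So $R$ lies in the convex hull of the $R^{(k)}$ and is achievable by time sharing. Any tuple with rates at least $r_0$ and a smaller sum is dominated by such an $R$. ∎

### C. Proof of Theorem 3

The value $\Gamma(D)$ is finite. It is bounded below by using Gaussian inputs and above by the maximum-entropy bound. Let $G\sim\mathcal{CN}(0,1)$ be independent of all other variables.

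*Upper bound.* For a law in $\mathcal P_D$,
$$I(X;Y|A,Q)=\log\rho+h\Big(g(A)^{\mathsf T}X+\sqrt{\nu(A)/\rho}\,G\,\Big|\,A,Q\Big)-\mathbb E\log\big(\pi e\,\nu(A)\big).$$
Put $\delta^2=\max_a\nu(a)/(\rho|g_1(a)|^2)$. Replacing the noise term by $\delta g_1(A)G$ does not decrease the entropy, and it amounts to replacing $X_1$ by $X_1+\delta G$. After division by $\sqrt{1+\delta^2}$, the new inputs again define a law in $\mathcal P_D$. Hence
$$\bar C(D)\le\log\rho+\Gamma(D)+\log(1+\delta^2),\qquad\delta^2=O(1/\rho).$$

For the lower bound we time-share between two kinds of slots.

*Adaptive slots.* Fix $\epsilon>0$. By slightly scaling a near-optimal law, choose $(Q,X^\circ,A^\circ)$ within $\epsilon$ of $\Gamma(D)$ such that $\mathbb E|X_k^\circ|^2\le1-\delta_0^2$ for some $\delta_0>0$.

Obtain $T_k$ by rounding the real and imaginary parts of $X_k^\circ$ toward zero on a finite grid. Partition the probe set into finitely many small Borel cells. Let $A$ be a fixed minimizer of $1/\nu$ on the closure of the cell containing $A^\circ$. Neither power nor distortion increases.

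Put $\Xi=g(A)^{\mathsf T}T+\delta_0g_1(A)G$. Then
$$h(\Xi|A,Q)\ge h(\Xi|A^\circ,Q)=I\big(g(A)^{\mathsf T}T;\Xi\,\big|\,A^\circ,Q\big)+\mathbb E\log\big(\pi e\,\delta_0^2|g_1(A)|^2\big).$$
Refine the quantizers so that $T\to X^\circ$ pointwise and $A\to A^\circ$ uniformly. Mutual information is lower semicontinuous under weak convergence. By Fatou's lemma, the lower limit of the right side is therefore at least
$$h\big(g(A^\circ)^{\mathsf T}X^\circ+\delta_0g_1(A^\circ)G\,\big|\,A^\circ,Q\big)\ge h\big(g(A^\circ)^{\mathsf T}X^\circ\,\big|\,A^\circ,Q\big).$$
Also $\mathbb E\log\nu(A)\to\mathbb E\log\nu(A^\circ)$. We can thus fix the quantizers so that the inputs $X_1=T_1+\delta_0G$ and $X_k=T_k$, $k\ge2$, give $I(X;Y|A,Q)\ge\log\rho+\Gamma(D)-2\epsilon$ for every $\rho$.

For each $\rho$, round $G$ toward zero on a sufficiently fine symmetric finite grid. By lower semicontinuity this loses at most $\epsilon$. With $V_k=0$, we obtain a law of the form (3) in which the alphabets of $T$ and $A$ *do not depend on $\rho$*.

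*Computing slots.* Fix a prime $p>K^2$ and a probe $a_0$ with $1/\nu(a_0)=D_{\min}$. Choose $L$ with $p^{2L}\le\rho<p^{2L+2}$. Let all $\xi_k,\xi_k'$ be independent and uniform on $\{0,\dots,p^L-1\}$, and send
$$X_k=\frac{\beta\,(\xi_k+\mathrm j\xi_k')}{p^L\,g_k(a_0)},\qquad\beta=\min_k\frac{|g_k(a_0)|}{\sqrt2},$$
so that $|X_k|\le1$. Let $T_k$ be constant, and let $V_k\in\mathbb F_p^L$ be the base-$p$ digits of $\xi_k$.

Put $\xi=\sum_k\xi_k$ and $\xi'=\sum_k\xi_k'$. After scaling, $Y$ equals $\xi+\mathrm j\xi'$ plus noise whose variance is bounded in $\rho$. Rounding $Y$ leaves an integer error with bounded second moment, so $H(\xi,\xi'|Y)=O(1)$. Consequently
$$I(X;Y)\ge2L\log p-O(1)=\log\rho-O(1).$$

When $K$ numbers are added in base $p$, every carry lies in $\{0,\dots,K-1\}$. The carries and $\xi$ determine $\bar V$. Hence $H(\bar V|\xi)\le L\log K$ and
$$H(\bar V|Y)\le L\log K+O(1).$$
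For $k<K$, the Markov chain $V-\xi-Y$ gives
$$\begin{aligned}H(V_k|V^{k-1},\bar V,Y)&\ge H(V_k|V^{k-1},\xi)-L\log K\\&\ge H(\xi_k|\xi_k+\xi_K)-L\log K\\&\ge L\log(p/K)-1 .\end{aligned}$$

*Combination.* Use computing slots with probability $L^{-1/2}$ and adaptive slots otherwise. Both kinds meet the power and distortion constraints. The adaptive slots contribute zero to every entropy in (4), so
$$\Lambda\ge\sqrt L\,\log(p/K^2)-O(1)\to\infty,$$
while $\kappa$ does not depend on $\rho$. For large $\rho$, Theorem 1 gives
$$C(D)\ge\log\rho+\Gamma(D)-3\epsilon-O(L^{-1/2}).$$
Since $\epsilon$ is arbitrary and $C(D)\le\bar C(D)$, the theorem follows. ∎

## VII. Conclusion

This paper shows that the optimality of open-loop probing in monostatic-uplink ISAC does not extend beyond one user. If the channel reveals a sum of the inputs sufficiently better than its terms, a strictly causal BS can match its probe to the current inputs at no extra cost in sum rate. This gives the exact sum C-D function for channels with a large additive layer, and its high-SNR expansion for single-antenna Gaussian uplinks with nonvanishing gains. The smallest possible $\kappa$, the boundary of the region where some user has a low rate, and the Gaussian capacity at finite SNR remain open.
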